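# Near-Optimal Superposition of Globular Proteins in Strongly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superposition methods for Protein Alignment alternate Dynamic Programming with rigid-body moves. For proteins with $n$ residues, one iteration costs order $n^2$ and global optimality is not guaranteed. We consider globular chains with separated atoms and bounded bond lengths. For every fixed $\varepsilon\in(0,1]$, we give a randomized algorithm that attains the *global* maximum of the *Structal* score, up to an error $\varepsilon n$, in $O(n^{2-c/\log(2/\varepsilon)})$ operations. The algorithm rests on a geometric theorem: the rigid-body displacements that align a fixed fraction of two chains *in order* are polynomially rare. Peano curves show that the polynomial saving in this theorem has the optimal order. The results are asymptotic and the constants are not practical.

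## 1 Introduction

The function of a protein depends on its shape, and evolution conserves shapes better than sequences. New structures are therefore routinely compared with known ones. Each protein is represented by the ordered list of its Cα atoms. One looks for a rigid-body displacement and an order-preserving correspondence that bring many atoms close together. The *Structal* score [6, 18] is a classical measure of the result.

For a fixed displacement, Dynamic Programming finds the best correspondence in $O(n^2)$ operations. Andreani, Martínez and Martínez [2] combined this step with a trust region iteration and proved convergence to points that are second-order stationary for an optimal correspondence. They report that Dynamic Programming takes 98% of the time of their bijective method. They also observe that the reliability of a score depends on how well it is maximized, and that global maximization is too expensive.

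The global method to which they refer is that of Kolodny and Linial [8]. For globular proteins it achieves an additive error $\delta$ in $O(n^{10}/\delta^6)$ operations. Scores are usually normalized by length, which suggests taking $\delta=\varepsilon n$. The cost is then $O(n^4)$, the best published bound known to us. For the related problem of maximizing the number of pairs below a distance cutoff, polynomial algorithms are given in [1, 13, 19]. The most recent of these [19] cost $O(n^{13}\log n)$ for an exact solution and $O(n^7\log n)$ for an approximate one. The subquadratic algorithm of Poleksic [14] treats one fixed displacement.

Here we show that, under Assumption A1 below and for fixed accuracy per residue, *the global problem is asymptotically cheaper than one Dynamic Programming table*. If the optimal score is at least $\sigma n$, it can be attained up to any fixed relative error in $O(n^{2-c/\log(2/\sigma)})$ operations (Theorem 4.1).

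Two globular proteins have order $n^2$ relative positions at atomic resolution, so faster evaluation of the score cannot give this result. Most positions must be discarded without being examined. Our main geometric result (Theorem 3.1) shows that the order of the atoms makes this possible: only a fraction $O(n^{-c/\log(1/\tau)})$ of the positions can align $\tau n$ atoms monotonically. This holds for every pair of chains, however symmetric, and the order of the exponent is optimal (Theorem 3.2). Without monotonicity it is false, as two densely filled balls show.

Some of our tools are borrowed. Lemma 3.1 is a vector-valued form of the spherical averaging estimates of Falconer and Mattila [4, 10]. Lemma 3.2 is a Nash-type inequality [11], proved by the level-set argument of Halász [7]. Lemma 4.2 adapts the splitter method of Saks and Seshadhri [17] from increasing subsequences to scores with gaps.

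Section 2 states the problem. The geometric theorems are proved in Section 3. Section 4 contains the algorithm and its analysis, and Section 5 discusses their limits.

**Notation**

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $|I|$ for the length of an interval.

A displacement is a map $D(z)=Rz+u$ with $R\in SO(3)$. *Volumes* of sets of displacements refer to $dD=dR\,du$, where $dR$ is the Haar probability measure.

We put $g^D=g\circ D^{-1}$ and $\hat g(\xi)=\int g(z)\exp(-i\xi\cdot z)\,dz$.

The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Formulation

Let $\mathcal P=(P_i)$ and $\mathcal Q=(Q_j)$ be sequences of at most $n$ points of $\mathbb R^3$. An *alignment* is a possibly empty list $\Phi$ of pairs $(i,j)$ that is strictly increasing in both coordinates. Its *Structal* score is

$$S(D,\Phi)=\sum_{(i,j)\in\Phi}w(\|P_i-D(Q_j)\|)-10\times gaps,\qquad w(r)=\frac{20}{1+r^2/5}.$$

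A gap occurs when atoms are skipped between two consecutive pairs. If atoms of both proteins are skipped, one may count either one gap or two; our results hold for both conventions. Define

$$S(D)=\max_\Phi S(D,\Phi),\qquad S_*=\max_D S(D).$$

We call $\Phi$ a *$\rho$-alignment for $D$* if $\|P_i-D(Q_j)\|\le\rho$ for all $(i,j)\in\Phi$.

**Assumption A1.** There are fixed positive constants $d_{\min},d_{\max},d_{\rm glob}$ such that:

1. distinct atoms of the same protein are at distance at least $d_{\min}$;
2. consecutive atoms of the same protein are at distance at most $d_{\max}$;
3. the diameter of $\mathcal Q$ is at most $d_{\rm glob}\,n^{1/3}$.

The last condition expresses globularity, as in [8]. Arithmetic operations, comparisons, rounding and drawing a random index have unit cost.

## 3 The volume of the set of good displacements

For two sequences of $\ell$ points, the number of pairs at distance at most $\rho$ has integral $\frac43\pi\rho^3\ell^2$ with respect to $D$. So the displacements that admit a $\rho$-alignment of size $\tau\ell$ have volume $O(\ell)$. We will improve this trivial bound by a power of $\ell$, working in a continuous model.

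A *cloud of length $\ell$* is a Borel measure $X$ on $[0,\ell]\times\mathbb R^3$ whose two marginals are bounded by Lebesgue measure. For an interval $I$, let $f_I$ be the density of $E\mapsto X(I\times E)$, and let $f=f_{[0,\ell]}$. Thus $0\le f_I\le f\le1$ and $\int f_I\le|I|$. A second cloud has densities $g_J$ and $g$. Given $D$, the *weight* of the box $I\times J$ is

$$N(I\times J)=\int f_I\,g_J^D\le\min\{|I|,|J|\}.$$

Weights extend additively to finite unions of boxes.

A *ladder* is a finite family of boxes $I_q\times J_q$ in which both sequences of intervals are increasing and nonoverlapping. Its *mesh* is the length of its longest interval. A *staircase of side $m$* is a union of cells of the square grid of side $m$, any two of which are comparable in the coordinatewise order.

In the lemmas all clouds have length 1 and $K$ is a large integer. A property holds *for typical $D$* if, for all sufficiently large $K$, it fails on a set of volume $O(1/K)$. The implied constant and the threshold for $K$ may depend on the parameters fixed in the statement, but not on the clouds. Two facts will be used repeatedly.

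*Scaling.* Dividing indices and masses by $m$, and distances by $m^{1/3}$, turns clouds of length $m$ into clouds of length 1. The values of the densities are preserved, while weights and volumes are divided by $m$. So each lemma applies to clouds of length $m$, with an exceptional set of volume $O(m/K)$.

*Counting.* Fix $\zeta>0$. If $O(m^{-2})$ sets have volume $O(m/K)$ each, then a typical $D$ lies in fewer than $\zeta/m$ of them. This is Markov's inequality.

We smooth with the probability density $\phi_r(v)=\exp(-\|v\|/r)/(8\pi r^3)$, which satisfies

$$\hat\phi_r(\xi)=(1+r^2\|\xi\|^2)^{-2},\qquad \phi_r(v)\le\exp(\|v-v'\|/r)\,\phi_r(v').\tag{1}$$

We also use the identity

$$\int\exp(iR\xi\cdot v)\,dR=\frac{\sin(\|\xi\|\|v\|)}{\|\xi\|\|v\|}.\tag{2}$$

**Lemma 3.1.** *Let $\mathcal H$ be a separable Hilbert space, and let $U_R$ be unitary operators on $\mathcal H$ depending measurably on $R$. Let $a,b:\mathbb R^3\to\mathcal H$ satisfy $\|a(z)\|\le1$, $\int\|a\|\le\mu$ and $b\in L^2$. Define*

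$$\Psi(D)=\int\langle a(z),U_R\,b(D^{-1}z)\rangle\,dz,\qquad \Psi_r(D)=\int\Psi(D+v)\phi_r(v)\,dv.$$

*Then $\int|\Psi-\Psi_r|^2\,dD\le Cr\mu^{5/3}\|b\|_2^2$.*

*Proof.* For fixed $R$, the Fourier transform of $\Psi$ with respect to $u$ has modulus at most $\|\hat a(\xi)\|\,\|\hat b(R^{-1}\xi)\|$. By Plancherel's theorem and a rotation of $\xi$, the integral is at most

$$C\int(1-\hat\phi_r(\xi))^2\,\|\hat b(\xi)\|^2\int\|\hat a(R\xi)\|^2\,dR\,d\xi.$$

By (2), the inner integral is at most

$$\frac1{\|\xi\|}\iint\frac{\|a(z)\|\,\|a(z')\|}{\|z-z'\|}\,dz\,dz'\le\frac{C\mu^{5/3}}{\|\xi\|},$$

as one sees by splitting at $\|z-z'\|=\mu^{1/3}$. Finally, $(1-\hat\phi_r(\xi))^2\le Cr\|\xi\|$. □

Take $\mathcal H=\mathbb C$ and $r=1/K$, and apply the lemma to $b$ and then to $b*\phi_r$. For real $a,b$ with $|a|\le1$, fixed bounds on $\|a\|_1$ and $\|b\|_2$, and fixed $\zeta>0$, we get

$$\int a\,b^D\le\int(a*\phi_{1/K})\,(b*\phi_{1/K})^D+\zeta\quad\text{for typical }D.\tag{3}$$

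**Lemma 3.2.** *Let $e,H\in L^1\cap L^2(\mathbb R^3)$ be nonnegative and let $0<t\le1/2$. Then*

$$\int\Big(\int e(z)H(z+v)\,dz\Big)^2dv\le(1-t)\|e\|_1^2\|H\|_2^2+Ct^{5/2}\|e\|_2^2\|H\|_1^2.$$

*Proof.* We may assume that $\|e\|_1=1$. The function $\psi=(1-|\hat e|^2)^{1/2}$ is subadditive, by Minkowski's inequality and the formula

$$2\psi(\xi)^2=\iint|\exp(i\xi\cdot(z-z'))-1|^2e(z)e(z')\,dz\,dz'.$$

Let $Z_t$ be the compact set $\{\psi^2\le t\}$ and let $q=\lfloor(2t)^{-1/2}\rfloor$. The sum of $q$ copies of $Z_t$ lies in $Z_{1/2}$. The Brunn–Minkowski inequality [5] says that $\mathrm{vol}^{1/3}$ is superadditive under sums of nonempty compact sets. Together with Plancherel's theorem, it gives

$$q^3\,\mathrm{vol}(Z_t)\le\mathrm{vol}(Z_{1/2})\le C\|e\|_2^2.$$

The left side of the claimed inequality equals $(2\pi)^{-3}\int|\hat e|^2|\hat H|^2$. This is at most $(1-t)\|H\|_2^2+t\,\mathrm{vol}(Z_t)\|H\|_1^2$, and the result follows. □

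The next lemma is the central step. Cut the first cloud into short windows, and the second into windows that are $k$ times longer. If the weight lies on a staircase, only a fraction $1/k$ of the short windows is divided among several long ones. But a typical displacement acts locally like a random translation, and in three dimensions this divides a much larger fraction.

**Lemma 3.3.** *For each $\eta>0$ there is an integer $k$ such that, for typical $D$, no staircase $\Sigma$ of side $K^{-9k^2}$ satisfies*

$$N(\Sigma)\ge\eta\quad\text{and}\quad N([0,1]^2\setminus\Sigma)\le1/k.\tag{4}$$

*Proof.* Let $K\ge k\ge3$, where $k$ will be fixed at the end.

*Choice of scales.* For $p=1,\dots,k^2$ put

$$m=K^{-9p},\qquad s=m^{1/3}/K,\qquad T=m^{1/3}K,\qquad r=m^{1/3}K^2\le1/K.$$

Let $h=g*\phi_s$ and $\omega(z)^2=\int(h(z+v)-h(z))^2\phi_r(v)\,dv$. Then

$$\int\omega^2=2(2\pi)^{-3}\int|\hat g|^2\hat\phi_s^2(1-\hat\phi_r).$$

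The multiplier is at most $\min\{1,(s\|\xi\|)^{-2},2(r\|\xi\|)^2\}$, and the intervals $[s,r]$ for successive $p$ are adjacent. So the sum of the multipliers over $p$ is at most $C$. Since $\|g\|_2\le1$, we can fix $p$, independently of $D$, such that

$$\int\omega^2\le C/k^2.\tag{5}$$

Partition $[0,1]$ into intervals $I$ of length $m$. Partition it also into intervals $J$ of length $km$, the last one possibly shorter. Tile $\mathbb R^3$ by cubes $\Gamma$ of side $T$. A *piece* is a function $e=f_I1_\Gamma$. The pieces add up to $f$, and $\|e\|_2^2\le\|e\|_1\le m$. With $h_J=g_J*\phi_s$, define

$$A=\sum_{e,J}\Big(\int e\,g_J^D\Big)^2,\quad A'=\sum_e\Big(\int e\,g^D\Big)^2,\quad B=\sum_{e,J}\Big(\int e\,h_J^D\Big)^2,\quad B'=\sum_e\Big(\int e\,h^D\Big)^2.$$

We have $A\le A'\le m$ and $B\le B'\le m$. Let $\bar B(D)=\int B(D+v)\phi_r(v)\,dv$.

*Consequences of the order.* Suppose that (4) holds. For each boundary between two intervals $J$, there is at most one $I$ over which $\Sigma$ has cells on both sides of that boundary. These at most $1/(km)$ intervals $I$ contribute at most $m/k$ to $A'$.

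Over any other $I$, the staircase lies in a single box $I\times J(I)$. Replacing $g$ by $g_{J(I)}$ in the corresponding terms of $A'$ lowers their total by at most $2m\,N([0,1]^2\setminus\Sigma)$. Moreover, $\Sigma$ is contained in at most $2/m$ boxes $I\times J$. Using the Cauchy–Schwarz inequality for the second bound, we obtain

$$A'\le A+3m/k,\qquad\sum_{I,J}N(I\times J)^2\ge\eta^2m/2.\tag{6}$$

*Estimates for typical $D$.* Write $\sum_{I,J}N(I\times J)^2$ as a sum of double integrals over $z,z'$. If $\|z-z'\|\le T$, the two points lie in equal or adjacent cubes, so this part is at most $27A$. If $\|z-z'\|>T$, then (2) gives

$$\int g_J^D(z)g_J^D(z')\,dD\le\frac CT\int\frac{|\hat g_J(\xi)|^2}{\|\xi\|}\,d\xi\le\frac{C(km)^{4/3}}T.$$

Here we split at $\|\xi\|=(km)^{-1/3}$ and used $|\hat g_J|\le km$ and $\|g_J\|_2^2\le km$. Summing over $I$ and $J$, the far part has $D$-integral at most $Cmk^{1/3}/K$. Hence, for typical $D$,

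$$\sum_{I,J}N(I\times J)^2\le27A+m/k.\tag{7}$$

By Lemma 3.1, the $D$-integral of $\sum_{e,J}(\int e\,(g_J-h_J)^D)^2$ is at most

$$Cs\sum_e\|e\|_1^{5/3}\sum_J\|g_J\|_2^2\le Csm^{2/3}=Cm/K.$$

The same bound holds for $\sum_e(\int e\,(g-h)^D)^2$. For typical $D$ both sums are therefore at most $m/k^2$, which implies

$$|A-B|\le2m/k,\qquad|A'-B'|\le2m/k.\tag{8}$$

Now apply Lemma 3.1 with $\mathcal H=L^2(\mathbb R^3)$, $U_R\psi=\psi\circ R^{-1}$, and

$$a(z)=m^{-1/2}\sum_ee(z)\,e(z+\cdot),\qquad b(y)=m^{-1/2}\sum_Jh_J(y)\,h_J(y+\cdot).$$

Then $\|a(z)\|\le f(z)$, $\|b(y)\|\le\sqrt k\,h(y)$ and $\Psi=B/m$. Thus $\int|B-\bar B|^2dD\le Ckm^2/K$. For typical $D$ we get

$$B\le\bar B+m/k.\tag{9}$$

*The loss under a random translation.* Fix any $D$, and write $h,h_J,\omega$ for their displaced versions. Let $z_e$ be the center of the cube of the piece $e$. Put $\nu_e=\phi_r(\cdot-z_e)$ and $H_{eJ}=h_J\sqrt{\nu_e}$. Since $T/r=1/K$, (1) gives

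$$\bar B\le\exp(1/K)\sum_{e,J}\int\Big(\int e(z)H_{eJ}(z+v)\,dz\Big)^2dv.$$

We have $\sum_J\|H_{eJ}\|_2^2\le\int h^2\nu_e$. By the Cauchy–Schwarz inequality, $\sum_J\|H_{eJ}\|_1^2\le km\int h\nu_e\le km$. So Lemma 3.2 with $t=k^{-4/5}$ yields

$$\bar B\le\exp(1/K)\Big[(1-t)\sum_e\|e\|_1^2\int h^2\nu_e+Cm/k\Big].$$

For $z$ in the cube of $e$, the triangle inequality in $L^2(\nu_e)$ and (1) give $(\int h^2\nu_e)^{1/2}\le h(z)+2\omega(z)$. Multiply by $e(z)$, integrate, and take the Euclidean norm over $e$. By (5),

$$\Big(\sum_e\|e\|_1^2\int h^2\nu_e\Big)^{1/2}\le\sqrt{B'}+2\Big(m\int f\omega^2\Big)^{1/2}\le\sqrt{B'}+C\sqrt m/k.$$

Consequently,

$$\bar B\le(1-t)B'+Cm/k.\tag{10}$$

*Conclusion.* If $D$ is typical and (4) holds, then (6), (8), (9) and (10) give $A'\le(1-t)A'+Cm/k$. Thus $A\le A'\le Cmk^{-1/5}$. By (6) and (7), $\eta^2\le Ck^{-1/5}$. This is false once $k$ is large enough in terms of $\eta$. □

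**Lemma 3.4.** *For each $\beta\in(0,1)$ there is an integer $M_0$ such that, for typical $D$, every ladder of mesh at most $K^{-M_0}$ has weight at most $\beta$.*

*Proof.* Take $k$ from Lemma 3.3 with $\eta=\beta/16$. Put $L=\lceil16k/\beta\rceil$, $M_0=9k^2L$ and $m_p=K^{-9k^2p}$.

Suppose that a ladder of mesh at most $m_L$ has weight greater than $\beta$. The cells of side $m_L$ containing the lower corners of its boxes form a staircase, and four translates of this staircase cover the ladder. One of them, $\Sigma_L$, has weight greater than $\beta/4$.

Let $\Sigma_p$ be the staircase formed by the cells of side $m_p$ that contain cells of $\Sigma_L$. These staircases are nested, so $N(\Sigma_p\setminus\Sigma_{p+1})\le1/L$ for some $0\le p<L$.

The staircase $\Sigma_p$ has at most $2/m_p$ cells, each of weight at most $m_p$. Hence $\Sigma_{p+1}$ has weight at least $\eta m_p$ in at least $\beta/(8m_p)$ of them. At most $k/(Lm_p)\le\beta/(16m_p)$ cells of $\Sigma_p$ have weight greater than $m_p/k$ outside $\Sigma_{p+1}$.

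So at least $\beta/(16m_p)$ of the $m_p^{-2}$ cells of the grid satisfy (4) after scaling. By Lemma 3.3 and counting, for typical $D$ this happens for no $p$. □

Lemma 3.4 already gives a polynomial saving, but with a poor dependence on $\beta$. To get the optimal dependence we use it for one absolute value of $\beta$ and iterate. The quantity that contracts is

$$\Pi(D)=\int(FG^D)^{3/4},\qquad F=f*\phi_{1/K},\quad G=g*\phi_{1/K}.$$

Note that $\Pi(D)\le\int(FG^D)^{1/2}\le1$.

**Lemma 3.5.** *There is an absolute integer $M$ with the following property. For each $\zeta>0$ and typical $D$, every ladder of mesh at most $K^{-M}$ satisfies*

$$\sum_q\int(f_{I_q}g_{J_q}^D)^{3/4}\le\tfrac14\Pi(D)+\zeta.$$

*Proof.* It is enough to obtain the error $C\zeta$. Let $r=1/K$, and tile space by cubes of side $r$. The absolute constants $\Theta\ge1$ and $\beta$ will be chosen below, and $M=M_0(\beta)+4$.

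By the Cauchy–Schwarz inequality, $\sum_q(f_{I_q}g_{J_q}^D)^{1/2}\le(fg^D)^{1/2}$ pointwise. Thus the integrand $\sum_q(f_{I_q}g_{J_q}^D)^{3/4}$ is at most $(fg^D)^{3/4}\le1$. We consider three regions.

*Low density.* The region where $f\le\zeta^4$ or $g^D\le\zeta^4$ contributes at most $\zeta\int(fg^D)^{1/2}\le\zeta$.

*Concentrated density.* On each cube, the mean of $f$ is at most $CF$. So the set $\{f>\Theta F\}$ occupies at most a fraction $C/\Theta$ of each cube. By (1), its measure with respect to any translate of $\phi_r$ is at most $C/\Theta$.

Let $a=f^{3/4}1_{\{f>\zeta^4,\ f>\Theta F\}}$ and $b=g^{3/4}$. Then $\|a\|_1\le1/\zeta$ and $\|b\|_2\le1$. Hölder's inequality gives

$$a*\phi_r\le C\Theta^{-1/4}F^{3/4},\qquad b*\phi_r\le G^{3/4}.$$

By (3), this region contributes at most $C\Theta^{-1/4}\Pi(D)+\zeta$ for typical $D$. The region where $f>\zeta^4$ and $g^D>\Theta G^D$ is bounded in the same way, with $a=f^{3/4}1_{\{f>\zeta^4\}}$ and $b=g^{3/4}1_{\{g>\Theta G\}}$.

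*The remaining region.* This is $\Omega\cap D\Omega'$, where $\Omega=\{\zeta^4<f\le\Theta F\}$ and $\Omega'=\{\zeta^4<g\le\Theta G\}$. By (1), $F$ and $G$ vary by bounded factors over distances $O(r)$. Their integrals are at most 1, so only $O(r^{-3})$ cubes meet $\Omega$ or $\Omega'$.

For cubes $\Gamma$ and $\Gamma'$ meeting $\Omega$ and $\Omega'$ respectively, let $F_\Gamma=\sup_\Gamma F$ and $G_{\Gamma'}=\sup_{\Gamma'}G$. Define

$$\tilde f_I=\frac{f_I1_{\Omega\cap\Gamma}}{\Theta F_\Gamma},\qquad\tilde g_J=\frac{g_J1_{\Omega'\cap\Gamma'}}{\Theta G_{\Gamma'}}.$$

Replace the index $x$ by $\int\tilde f_{[0,x]}$, and proceed likewise for $\tilde g$. We obtain two clouds of length $r^3$, which do not depend on $D$. The changes of index are nondecreasing and $\zeta^{-4}$-Lipschitz. For $K\ge\zeta^{-4}$, our ladder therefore becomes a ladder of mesh at most $r^3K^{-M_0}$.

By Lemma 3.4, outside a set of volume $O(r^3/K)$ every such ladder has weight at most $\beta r^3$. In that case,

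$$\sum_q\int(\tilde f_{I_q}\tilde g_{J_q}^D)^{3/4}\le\Big(\sum_q\int\tilde f_{I_q}\tilde g_{J_q}^D\Big)^{1/2}\Big(\sum_q\int(\tilde f_{I_q}\tilde g_{J_q}^D)^{1/2}\Big)^{1/2}\le\sqrt\beta\,r^3.$$

The pair $(\Gamma,\Gamma')$ contributes nothing unless $\Gamma$ meets $D\Gamma'$. If it does, the contribution is at most

$$\sqrt\beta\,\Theta^{3/2}(F_\Gamma G_{\Gamma'})^{3/4}r^3\le C\sqrt\beta\,\Theta^{3/2}\int_\Gamma(FG^D)^{3/4}.$$

Each $\Gamma$ meets at most $C$ cubes $D\Gamma'$. By counting, a typical $D$ is exceptional for fewer than $\zeta/r^3$ pairs, and each of these contributes at most $r^3$.

The total is at most $C(\Theta^{-1/4}+\sqrt\beta\,\Theta^{3/2})\Pi(D)+C\zeta$. Choose $\Theta$ large and then $\beta$ small. □

**Lemma 3.6.** *Let $m=K^{-M}$. For each integer $L\ge0$, each $\zeta>0$ and typical $D$, every ladder of mesh at most $m^{L+1}$ has weight at most $2^{-L}\Pi(D)+\zeta$.*

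*Proof.* For $L=0$, (3) gives $\int fg^D\le\int FG^D+\zeta\le\Pi(D)+\zeta$.

Assume the statement for $L$, and let $\zeta\le1/2$. Again it is enough to obtain the error $C\zeta$. Let $\mathcal F$ be the family of boxes in $[0,1]^2$ with sides at most $m$ and corners on the grid of side $\zeta m$. It has $O(m^{-2})$ members. Put $s=m^{1/3}/K$. By the inductive hypothesis, scaling and counting, the following holds for typical $D$. In all but $\zeta/m$ boxes $I\times J\in\mathcal F$, every ladder of mesh at most $m^{L+2}$ has weight at most

$$2^{-L}\int\big((f_I*\phi_s)(g_J*\phi_s)^D\big)^{3/4}+\zeta m.\tag{11}$$

The other boxes have total weight at most $\zeta$.

Consider a ladder of mesh at most $m^{L+2}$ in $[0,1]^2$. Draw a monotone curve from $(0,0)$ to $(1,1)$ through the diagonals of its boxes. Mark the points where the sum of the coordinates is a multiple of $m/2$, and round them down to the grid of side $\zeta m$. Successive rounded points span a coarse ladder of $4/m$ boxes of $\mathcal F$.

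A point of the original ladder that lies outside the coarse one has a coordinate within $\zeta m+m^2$ of the same coordinate of a mark. Such points have weight at most $C\zeta$ for large $K$.

Now add (11) over the coarse ladder, and apply Lemma 3.5 to the clouds smoothed by $\phi_s$. By (1),

$$\phi_s*\phi_{1/K}\le(1-m^{1/3})^{-3}\phi_{1/K}.$$

So for large $K$ this smoothing multiplies $\Pi(D)$ by at most 2. The weight of the original ladder is thus at most $2^{-L-1}\Pi(D)+C\zeta$. □

**Theorem 3.1.** *There is $c_1>0$, depending only on $d_{\min}$, with the following property. Let $\rho\ge1$ and $0<\tau\le1/2$. Consider any two sequences of at most $\ell$ points, each with mutual distances at least $d_{\min}$. The displacements that admit a $\rho$-alignment with at least $\tau\ell$ pairs have volume*

$$O\big(\ell^{\,1-c_1/\log(\rho/\tau)}\big).$$

*The implied constant depends only on $d_{\min}$, $\rho$ and $\tau$.*

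*Proof.* Let $d$ be a multiple of $\rho^3$, with factor depending only on $d_{\min}$, that bounds both the volume of a ball of radius $\rho$ and the number of points of either sequence in such a ball. To the indices in $(i-1,i]$ assign the spatial density $1/d$ on the ball of radius $\rho$ around the $i$-th point. This defines two clouds of length $\ell$.

Each pair of a $\rho$-alignment gives a unit box of weight at least $\kappa=\pi\rho^3/(6d^2)$. After scaling, the alignment gives a ladder of mesh $1/\ell$ and weight at least $\kappa\tau$. Apply Lemma 3.6 with

$$\zeta=\kappa\tau/3,\qquad L=\lceil\log_2(1/\zeta)\rceil,\qquad K=\lfloor\ell^{1/(M(L+1))}\rfloor.$$

Since $\Pi\le1$, the displacements in question are exceptional. Their volume is $O(\ell/K)$, and $L+1=O(\log(\rho/\tau))$. Bounded values of $\ell$ are covered by the trivial estimate. □

The logarithm in Theorem 3.1 cannot be replaced by a function of smaller order in $1/\tau$, even for chains that satisfy Assumption A1.

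**Theorem 3.2.** *There is an absolute $\theta\in(0,1)$ with the following property. Let $L\ge1$, let $q\ge33$ be odd, and let $n=q^{3L}$. There is a Hamiltonian lattice path $\mathcal P=\mathcal Q$ in $\{0,\dots,q^L-1\}^3$ such that the displacements admitting a $1$-alignment with at least $\theta^Ln$ pairs have volume at least $\theta^Ln^{1-1/L}$.*

*Proof.* We use Peano's order [12] in base $q$. List the $3L$ digits of a point by decreasing significance, cycling through the three coordinates. Compare two points at the first digit where they differ. Use increasing order if the earlier digits of the other two coordinates have even sum, and decreasing order otherwise. Since $q$ is odd, consecutive points are lattice neighbors.

Call a point *central* if all its digits lie in $[q/3,2q/3]$. There are at least $4^{-3L}n$ central points. For such a point $x$, let $z_p$ be the center of its digit block of side $q^p$.

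Fix $R$ with $\|R-\mathrm{Id}\|\le1/(8q)$. Call $x$ *good* for $D$ if $\|Dz_L-z_L\|_\infty\le q^L/8$ and, for $p=1,\dots,L$, there is $y_p\in2q^{p-1}\mathbb Z^3$ such that

$$\|Dz_p-z_p-y_p\|_\infty\le q^{p-1}/8.$$

Put $y_{L+1}=0$ and $v_p=(y_p-y_{p+1})/q^{p-1}$. The vector $v_p$ has even coordinates and, for given $D$, depends only on the block of side $q^p$. The bound on $R$ gives $\|v_p\|_\infty\le q/4+1/8<q/3$.

Hence $x+y_1$ is the point of the cube obtained by adding $v_p$ to the digits of weight $q^{p-1}$, for every $p$. It satisfies $\|Dx-(x+y_1)\|\le1$. Two good points receive the same even shifts up to and including their first differing digit. So $x\mapsto x+y_1$ preserves the order, and the good points define a $1$-alignment.

In each coordinate of $u$, an admissible interval of length $q^p/4$ contains at least $q/16$ admissible intervals of length $q^{p-1}/4$. Thus each central point is good on a set of translations of measure at least $16^{-3L}n/64$. The number of good points therefore has $u$-integral at least $C^{-L}n^2$. This number is at most $n$, and it vanishes outside a set of measure at most $n$. So it is at least $C^{-L}n/2$ on a set of measure at least $C^{-L}n/2$.

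Finally, the allowed rotations have measure at least $q^{-3}/C=n^{-1/L}/C$. □

## 4 Subquadratic Alignment Algorithm

From now on Assumption A1 holds and $\varepsilon,\sigma\in(0,1]$ are fixed. Implied constants may depend on these data, and $n$ is large.

Given $D$, call $(i,j)$ a *contact* if $\|P_i-D(Q_j)\|\le10/\sqrt\varepsilon$. Each row and each column of the index square contains at most $d=O(1)$ contacts. After $\mathcal P$ has been sorted once into cubic buckets, the contacts of any $j$ can be listed in $O(\log n)$ operations.

The *value* of an alignment made of contacts is the sum of its terms $w$, minus 10 for each two consecutive pairs with different $i-j$. Let $V(D)$ be the largest value. It can be computed by sparse Dynamic Programming [3].

**Lemma 4.1.** *We have $V(D)\le S(D)\le V(D)+\varepsilon n$. An alignment with score at least $V(D)$ can be found in $O(n\log n)$ operations.*

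*Proof.* Between consecutive contacts $(i,j)$ and $(i',j')$, insert the pairs $(i+t,j+t)$ with $0<t<\min\{i'-i,j'-j\}$. This leaves one gap, in one protein, for each change of $i-j$. The first inequality follows.

For the second, delete from an optimal alignment the pairs that are not contacts. Each has $w\le\varepsilon$, and every change of $i-j$ among the remaining pairs spans a gap.

The best value ending at a contact is its term $w$ plus the largest of three numbers: zero, the best earlier value on its diagonal, and the best earlier value minus 10. Here "earlier" refers to both coordinates. A sweep with a prefix-maximum tree evaluates this recurrence in $O(n\log n)$ operations. □

The next proof follows the strategy of [17]. We give it in full because the gap penalty prevents a direct application of that paper.

**Lemma 4.2.** *Given $D$, one can compute in $n^{o(1)}$ operations a number that, with probability at least $1-n^{-4}$, differs from $V(D)$ by at most $\varepsilon n$.*

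*Proof.* Let $\lambda=\lceil\log n\rceil$ and $\gamma=\varepsilon/200$. In the index square we use the coordinatewise order and the $1$-norm. A box $B=(x,y]$ has integer corners and size $|B|=\|y-x\|_1$. Let $V_B$ be the largest value of an alignment of contacts in $B$. Call $B$ *small* if $|B|\le\lambda^4$.

*Splitters.* If $B$ is not small, let $h=\lfloor|B|/\lambda^2\rfloor$. The *grid* of $B$ is $(x+h\mathbb Z^2)\cap[x,y]$. A grid point $z$ defines the boxes $B^-=(x,z]$ and $B^+=(z,y]$. It is *balanced* if both have size at least $|B|/3$. Let $c(z,r)$ be the number of contacts of $B\setminus(B^-\cup B^+)$ within distance $r$ of $z$.

Sample $\lambda^6$ indices $j$ of $B$. From their contacts, estimate $c(z,r)$ for all grid points $z$ and all positive multiples $r$ of $h$ up to $|B|+h$. By Hoeffding's inequality, the errors are at most $h$ in all boxes simultaneously, except with probability $\exp(-\Omega(\lambda^2))$. We assume this event. The sample of a box is drawn when first needed and is then stored.

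*Accept* a balanced point if all its estimates are at most $\gamma r+13dh$. Then

$$z\text{ accepted}\ \Rightarrow\ c(z,r)\le\gamma r+15dh\ \text{ for all }r\ge0,\tag{12}$$

$$z\text{ balanced and not accepted}\ \Rightarrow\ c(z,r)>\gamma r+12dh\ \text{ for some }r>0.\tag{13}$$

A box that is not small is a *split box* if it has an accepted point, and a *branch box* otherwise. For integers $b\ge0$, define $W(B,b)$ as follows.

- For a small box, $W(B,b)=\max\{V_B-10,0\}$.
- For a split box, $W(B,b)=W(B^-,b)+W(B^+,b)$, using the first accepted point.
- For a branch box, $W(B,0)=0$. If $b>0$, then $W(B,b)$ is the maximum of $W((x',z],b-1)+W((z,y'],b-1)$ over grid points $x'\le z\le y'$ such that both boxes have size at most $2|B|/3$.

Concatenating two alignments costs at most 10. So, by induction, $W(B,b)\le\max\{V_B-10,0\}$. Let $b_0=\lceil\log^2\lambda\rceil$ and $W=W((0,n]^2,b_0)$. We claim that

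$$W\ge V(D)-160\gamma n-o(n).\tag{14}$$

*A tree following the optimum.* Let $\Phi$ attain $V(D)$; we may assume that it is nonempty. Let $\pi$ be a monotone lattice path from $(0,0)$ to $(n,n)$ through $\Phi$, and let $\pi_B$ be its part in the closure of $B$.

Build a tree with root $(0,n]^2$. Small boxes are leaves, and a split box has children $B^\pm$. For a branch box, obtain $x',z,y'$ by rounding the first, middle and last points of $\pi_B$ down to the grid. Discard every child that contains no pair of $\Phi$.

The *waste* of a node that is not small is its size minus the sizes of its retained children. The total waste is at most $2n$. The depth is $O(\lambda)$, so the sum of the numbers $h$ over the tree is $o(n)$. In particular, there are $o(n)$ nodes.

*Lost pairs.* A branch box loses $O(h)$ pairs of $\Phi$ by rounding. For a split box there are two cases.

Suppose that $\pi_B$ has a last point $p\le z$ and a first point $p'\ge z$. By (12), at most $\gamma\|p'-p\|_1+O(h)$ pairs are lost. The steps of $\pi$ between $p$ and $p'$ belong to neither child, so no step is charged twice.

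Otherwise one child is discarded, and the waste is at least $|B|/3$. By (12), the loss is at most $3\gamma$ times the waste, plus $O(h)$.

Altogether, at most $8\gamma n+o(n)$ pairs are lost.

*The budget.* We show that the branch boxes of the tree have total size $O(n\log\lambda)$. If $\pi_B$ has length at most $0.9|B|$, the waste is at least $|B|/20$. Such boxes have total size at most $40n$.

Otherwise, $\pi_B$ has a point $p$ at each integer distance in $[0.4|B|,0.6|B|]$ from $x$. Rounding $p$ down gives a balanced point $z$, to which (13) applies. Remove the at most $10dh$ contacts that have a coordinate within $2h$ of the same coordinate of $z$. With $r_p=r+2h$, at least $\gamma r_p$ contacts remain, all within distance $r_p$ of $p$. Their two coordinates differ from those of $p$ by more than $h$, in opposite directions. So their distance from $\pi$ lies in $(h,|B|]$.

Project onto the sum of the coordinates. The intervals of radius $r_p$ around the projections of the points $p$ cover an interval of length $|B|/5$. A minimal subcover has multiplicity at most two. Hence $B$ contains at least $\gamma|B|/20$ contacts whose distance from $\pi$ lies in $(h,|B|]$.

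The nodes containing a given contact are nested, and their sizes decrease geometrically. So each of the at most $dn$ contacts is counted at $O(\log\lambda)$ nodes. This proves the bound on the total size.

The total size of the branch boxes with exactly $b$ branch ancestors is nonincreasing in $b$. For $b=b_0$ it is therefore $o(n)$, and exhausting the budget loses $o(n)$ further pairs. The surviving pairs lie in $o(n)$ small boxes, each of which contains a consecutive part of $\Phi$. Each lost pair costs at most 20, and (14) follows.

*Evaluation.* Starting from $B$, follow the splits until small or branch boxes $B'$ are reached. Then

$$W(B,b)=\sum W(B',b),\qquad\sum|B'|=|B|,\qquad0\le W(B',b)\le20|B'|.$$

A random descent selects $B'$ with probability $|B'|/|B|$. Select $\lambda^4$ boxes in this way. Evaluate the small ones exactly, and the branch ones by recursive calls with budget $b-1$. Divide each result by $|B'|$, and return $|B|$ times the mean.

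By Hoeffding's inequality and induction on $b$, the error is at most $(b+1)|B|/\lambda$. The total number of operations is $\lambda^{O(b_0)}=n^{o(1)}$, and the total probability of failure is $\exp(-\Omega(\lambda^2))$. Since $160\gamma<\varepsilon$, the lemma follows. □

The algorithm uses short fragments to discard most displacements, and estimates the score at the others.

**Algorithm 4.1.**

Let $\ell=\lceil n^{1/8}\rceil$, $\rho=\sqrt{200/\sigma}$, $\tau=\sigma/320$ and $\Delta=d_{\max}+2$.

**Step 0.** Cut both proteins into windows of $\ell$ consecutive atoms, the last ones possibly shorter. Partition $SO(3)$ into $O(\ell^3)$ sets of diameter at most $1/\ell$ and measure $\Omega(\ell^{-3})$. Grids on the faces of the cube of quaternions provide such a partition.

**Step 1.** Draw $\lceil320\sigma^{-1}\log n\rceil$ windows $J$ of $\mathcal Q$, uniformly and independently.

**Step 2.** For each drawn $J$ and each window $I$ of $\mathcal P$, do the following.

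**Step 2.1.** Describe a displacement by its rotation and the image of the first atom of $J$. A *cell* is the product of a set from Step 0 and a unit lattice cube. List the $O(\ell^6)$ cells whose cubes lie within $2\ell d_{\max}+\rho$ of the first atom of $I$.

**Step 2.2.** Choose one displacement in each cell. Keep the cell if, for this displacement, $I$ and $J$ have a $(\rho+\Delta)$-alignment with at least $\tau\ell$ pairs.

**Step 2.3.** Place a grid of *candidates* in each kept cell. Make it fine enough that every displacement of the cell agrees with some candidate, up to $\varepsilon$, on all atoms of $\mathcal Q$.

**Step 3.** Apply Lemma 4.2 to every candidate. Return the candidate with the largest estimate, together with the alignment of Lemma 4.1. If there is no candidate, return the empty alignment.

**Theorem 4.1.** *Suppose that Assumption A1 holds. There is $c>0$, depending only on $d_{\min}$ and $d_{\max}$, such that for all fixed $\sigma,\varepsilon\in(0,1]$ Algorithm 4.1 performs*

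$$O\big(n^{2-c/\log(2/\sigma)}\big)$$

*operations. If $S_*\ge\sigma n$, then with probability at least $1-1/n$ it returns $D$ and $\Phi$ with $S(D,\Phi)\ge S_*-9\varepsilon n$.*

*Proof.* On the atoms of $J$, two displacements of the same cell differ by at most $\Delta$. So every displacement of a kept cell admits a $(\rho+2\Delta)$-alignment of $I$ and $J$ with at least $\tau\ell$ pairs. Each cell has volume $\Omega(\ell^{-3})$. By Theorem 3.1, each pair $I,J$ has $O(\ell^{4-\alpha})$ kept cells, where

$$\alpha=\frac{c_1}{\log((\rho+2\Delta)/\tau)}\ge\frac{c_2}{\log(2/\sigma)}$$

and $c_2>0$ depends only on $d_{\min}$ and $d_{\max}$.

By globularity, each cell needs $O((n^{1/3}/\ell)^3)$ candidates. The total number of candidates is therefore

$$O\Big(\log n\cdot\frac n\ell\cdot\ell^{4-\alpha}\cdot\frac n{\ell^3}\Big)=O(n^{2-\alpha/8}\log n).$$

Each costs $n^{o(1)}$ operations in Step 3. A test in Step 2.2 costs $O(\ell^2)$ by Dynamic Programming, so all the tests together cost $O(n\ell^7\log n)=O(n^{15/8}\log n)$. This proves the bound on the number of operations.

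Now assume that $S(D_*,\Phi_*)=S_*\ge\sigma n$. Since $w(\rho)\le\sigma/2$, the alignment $\Phi_*$ contains a $\rho$-alignment for $D_*$ with at least $\sigma n/40$ pairs. By monotonicity, these pairs lie in at most $4n/\ell$ products of windows.

Call a product *rich* if it contains at least $\tau\ell$ of these pairs. The other products contain at most $\sigma n/80$ pairs in all. Hence at least $\sigma n/(80\ell)$ windows of $\mathcal Q$ occur in rich products, which is a fraction at least $\sigma/160$ of its windows. Step 1 misses all of them with probability at most $n^{-2}$.

If one of them is drawn, the cell containing $D_*$ is listed and kept. The function $w$ is 6-Lipschitz, so some candidate $D'$ has $S(D')\ge S_*-6\varepsilon n$. By Lemma 4.1, $V(D')\ge S_*-7\varepsilon n$.

Except with probability $O(n^{-2})$, all the estimates in Step 3 are accurate to $\varepsilon n$. The returned pair then satisfies

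$$S(D,\Phi)\ge V(D)\ge V(D')-2\varepsilon n\ge S_*-9\varepsilon n.\qquad\square$$

**Remark.** Replacing $\varepsilon$ by $\varepsilon\sigma/9$ gives a score of at least $(1-\varepsilon)S_*$ whenever $S_*\ge\sigma n$, with an exponent that does not depend on $\varepsilon$. Moreover, the returned score is never negative. So running the algorithm with threshold $\sigma=\varepsilon$ and accuracy $\varepsilon/9$ gives a score of at least $S_*-\varepsilon n$ with no assumption on $S_*$. This takes $O(n^{2-c/\log(2/\varepsilon)})$ operations.

## 5 Final remarks

For globular chains and fixed accuracy per residue, the global alignment problem can be solved in strongly subquadratic time. Monotonicity of the correspondence makes each iteration of a superposition method expensive, but it also eliminates all but a polynomially small part of the search space. The output of Algorithm 4.1 may serve as the initial point of the trust region method of [2]. That method never decreases the score, so it preserves the global guarantee.

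About $w$ we used only that it is nonnegative, bounded, Lipschitz and $O(r^{-2})$. With other constants, Theorem 4.1 therefore holds for the truncated quadratic score proposed at the end of [2]. It does not cover scores whose distance scale grows with $n$, such as the TM-score [20], nor the RMSD problems studied in [9].

The constant $c$ obtained from our proofs is extremely small and the implied constants are extremely large. We make no claim of practical efficiency. The error is measured against the length of the longer protein, so it matches the normalization of [2] only for proteins of comparable lengths.

Theorem 3.2 shows that listing all the good displacements cannot give a saving of better order than $1/\log(1/\sigma)$ in the exponent. It is not a lower bound for arbitrary algorithms. For approximate closest pairs, exponents that tend to 2 as the accuracy improves are known to be necessary under a complexity hypothesis [16], although the saving is polynomial for each fixed accuracy [15]. We leave open whether Protein Alignment admits a single exponent below 2 that works for all accuracies.

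## References

[1] T. Akutsu, Protein structure alignment using dynamic programming and iterative improvement, *IEICE Transactions on Information and Systems* E79-D, pp. 1629-1636 (1996).

[2] R. Andreani, J. M. Martínez and L. Martínez, Trust-region superposition methods for protein alignment, *IMA Journal of Numerical Analysis* 28, pp. 690-710 (2008).

[3] D. Eppstein, Z. Galil, R. Giancarlo and G. F. Italiano, Sparse dynamic programming I: linear cost functions, *Journal of the ACM* 39, pp. 519-545 (1992).

[4] K. J. Falconer, On the Hausdorff dimensions of distance sets, *Mathematika* 32, pp. 206-212 (1985).

[5] R. J. Gardner, The Brunn-Minkowski inequality, *Bulletin of the American Mathematical Society* 39, pp. 355-405 (2002).

[6] M. Gerstein and M. Levitt, Comprehensive assessment of automatic structural alignment against a manual standard, the Scop classification of proteins, *Protein Science* 7, pp. 445-456 (1998).

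[7] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Periodica Mathematica Hungarica* 8, pp. 197-211 (1977).

[8] R. Kolodny and N. Linial, Approximate protein structural alignment in polynomial time, *Proc. Natl. Acad. Sci. USA* 101, pp. 12201-12206 (2004).

[9] S. C. Li, The difficulty of protein structure alignment under the RMSD, *Algorithms for Molecular Biology* 8, Art. 1 (2013).

[10] P. Mattila, Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets, *Mathematika* 34, pp. 207-228 (1987).

[11] J. Nash, Continuity of solutions of parabolic and elliptic equations, *American Journal of Mathematics* 80, pp. 931-954 (1958).

[12] G. Peano, Sur une courbe, qui remplit toute une aire plane, *Mathematische Annalen* 36, pp. 157-160 (1890).

[13] A. Poleksic, Algorithms for optimal protein structure alignment, *Bioinformatics* 25, pp. 2751-2756 (2009).

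[14] A. Poleksic, Protein structure alignment in subquadratic time, *Lecture Notes of the Institute for Computer Sciences, Social Informatics and Telecommunications Engineering* 87, pp. 363-374 (2012).

[15] P. Indyk and R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, *Proceedings of the 30th ACM Symposium on Theory of Computing*, pp. 604-613 (1998).

[16] A. Rubinstein, Hardness of approximate nearest neighbor search, *Proceedings of the 50th ACM Symposium on Theory of Computing*, pp. 1260-1268 (2018).

[17] M. Saks and C. Seshadhri, Estimating the longest increasing sequence in polylogarithmic time, *SIAM Journal on Computing* 46, pp. 774-823 (2017).

[18] S. Subbiah, D. V. Laurents and M. Levitt, Structural similarity of DNA-binding domains of bacteriophage repressors and the globin core, *Current Biology* 3, pp. 141-148 (1993).

[19] M. Tsukahara and T. Shibuya, Theoretically and practically faster algorithms for protein structure alignment, *WABI 2026*, LIPIcs 390, Art. 7 (2026).

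[20] Y. Zhang and J. Skolnick, Scoring function for automated assessment of protein structure template quality, *Proteins* 57, pp. 702-710 (2004).
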